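# Exponential Lower Bounds for Every Player Order in Sequential Confluent Evacuation Routing and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evacuation plan gives every neighborhood a route to safety and a departure schedule. Islam et al. proposed computing such plans with the *Sequential Action Algorithm* (SAA), in which the $N$ sources take turns choosing their best route and schedule while keeping the routes confluent. In their experiments, random orders gave nearly optimal equilibria. We determine how far SAA can be improved by choosing the order. For sources of equal population, the worst-case ratio of its total evacuation time to the optimum is exactly $(3^N-1)/(2N)$ under the *best* order, and exactly $(3^N-1)/2$ under the *worst* order. The best-order lower bound holds on acyclic networks with one safe node, and also on planar networks with several safe nodes. For arbitrary populations, processing the largest source first gives ratio at most $(3^N-1)/2$, so the base $3$ is exact there too. Finally, if all capacities are within an integer factor $R$ of each other, an explicit order gives ratio at most $NR$. This is tight for $R=1$ and asymptotically tight for every fixed $R$.

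## I. Introduction

When a hurricane or a wildfire threatens a city, planners must decide which roads each neighborhood will use and when its residents will leave. The routes are often required to be *confluent*, meaning that two routes never separate after they meet. Optimal confluent plans are hard to compute, so fast heuristics are important.

Islam et al. [1] obtained such a heuristic from a game, EGRES, whose players are the sources. Their Sequential Action Algorithm (SAA) lets each player, in a given order, respond optimally to her predecessors. They proved that SAA returns an equilibrium, and that every optimal outcome is also an equilibrium. With random orders, the cost on two real networks averaged about $1.03$ and $1.17$ times a lower bound on the optimum. They gave no worst-case guarantee for SAA.

The order is the algorithm's free parameter, and an optimal equilibrium always exists. It is therefore natural to hope that some order always gives a good plan. In this paper, we show that this fails by an exponential factor.

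Our **first** contribution is a pair of upper bounds. With $N$ players, processing the largest population first gives ratio at most $(3^N-1)/2$. For equal populations, an easily computed order gives ratio at most $(3^N-1)/(2N)$. Our **second** and main contribution is a matching lower bound. We construct acyclic networks with equal populations and one safe node on which *every* order has ratio arbitrarily close to $(3^N-1)/(2N)$. For ten players, this already exceeds $2900$. All ties can be broken in the planner's favor, and no complexity assumption is needed. **Third**, we prove the same lower bound on planar networks with several safe nodes. **Finally**, we show that exponential loss requires widely spread capacities. If capacities are within a fixed integer factor $R$ of each other, the worst-case ratio of the best order is $(1-o(1))NR$.

## II. Related Works

Confluent evacuation plans were studied by Even, Pillac and Van Hentenryck [2]. Golin, Khodabande and Qin [3] proved logarithmic hardness of approximation for the completion time, and Islam et al. [4] did so for the total evacuation time. Shepherd and Vetta [5] proved polynomial hardness for static confluent flow problems. Both [3] and [5] use grids of crossing paths with graded capacities, in which confluence forces paths to merge. Our construction borrows this idea. Those results constrain all efficient algorithms, assuming P $\ne$ NP. Ours concern one algorithm, but allow unlimited computation in choosing its order.

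The closest earlier result is Lemma 2 of [1]. It gives unit-capacity instances with $n=4N-2$ nodes in which one equilibrium costs nearly $N$ times the optimum. An earlier version of that work states a price of anarchy of $\Theta(\tau+M)$, where $\tau$ is the sum of the travel times and $M$ is the number of evacuees. These bounds concern the worst equilibrium, and leave open whether a suitable order leads SAA to a good one.

Paes Leme, Syrgkanis and Tardos [6] introduced the *sequential price of anarchy*, in which the order is adversarial. Large lower bounds for it are known in scheduling games [7] and routing games [8]. Chen et al. [9] defined the *sequential price of stability*, in which a planner chooses the order, and studied it for machine scheduling. Caragiannis and Rathi [10] studied optimization over the orders of a serial dictatorship. In SAA, a later player cannot change an earlier player's cost, so myopic and far-sighted play coincide. Our results thus determine both sequential prices for confluent EGRES with equal populations.

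## III. Problem Formulation

We first recall the model of [1] and then state the questions we answer.

**Definition 1.** An **evacuation network** is a directed graph with $n$ nodes. Each edge has a positive integer *capacity* and a positive integer *travel time*. There are $N$ sources, and source $i$ has a *population* of $d_i\ge1$ evacuees. We write $M=\sum_i d_i$. Some of the other nodes are *safe*, and every source can reach one. A *route* is a simple path from a source that ends at the first safe node it visits. Its *length* is its total travel time, and its *capacity* is its smallest edge capacity.

**Definition 2.** In **confluent EGRES**, player $i$ chooses one route from source $i$ and a departure time in $\{0,1,2,\dots\}$ for each of her evacuees. Evacuees do not wait after departing. An outcome is *feasible* if:

- the number of evacuees entering an edge in one timestep never exceeds its capacity, and
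- any two routes that share a node coincide from that node on.

A player's cost is the sum of her evacuees' arrival times. We write $C$ for the total cost of an outcome and $\mathrm{OPT}$ for the least feasible total cost.

**Definition 3.** A **run** of SAA processes the players in some order. Each player takes an action of least cost among those that are feasible together with her predecessors' actions. Ties may be broken in any way. A route is *admissible* for her if it is confluent with her predecessors' routes.

If $d$ evacuees leave at rate $c$ starting at time $0$, their average departure time is
$$f(d,c)=\frac1d\sum_{j=0}^{d-1}\lfloor j/c\rfloor .$$
This is nondecreasing in $d$ and nonincreasing in $c$. The next lemma is proved in Appendix A.

**Lemma 1.** *Suppose the last evacuee of a player's predecessors arrives at time $T$, with $T=0$ if she is first. She sends $d$ evacuees along an admissible route of length $L$ and capacity $c$, using the best schedule for that route. Let $a$ be their average arrival time and $T'$ their last arrival time. Then:*

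*(i) $L+f(d,c)\le a\le\max(T+1,L)+f(d,c)$, with equality on the left if the route shares no edge with an earlier route;*

*(ii) $T'\le\max(T+1,L)+\lceil d/c\rceil-1$;*

*(iii) $T'\le2\max(a,T)$.*

The model of [1] also has a deadline $n\tau+M-1$. By (ii) and induction, the schedules we consider finish by time $\tau+M-1$, so the deadline plays no role.

**Definition 4.** The **best-order ratio** $\beta$ of an instance is the minimum of $C/\mathrm{OPT}$ over all runs. The **worst-order ratio** $\omega$ is the maximum.

**Example 1.** To see where the base $3$ comes from, ignore travel times and let the populations be equal. Suppose one player needs $100$ timesteps to send everyone along her road. Her average arrival time is about $50$. A second player who queues behind her averages about $150$. The second player therefore prefers an empty, narrower road that needs $290$ timesteps, where she averages about $145$. If this choice cuts everyone else off from the first road, a third player faces the same decision at almost three times the scale. The difficulty is to make this happen at every turn, whoever moves.

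We consider the following problems.

**Problem 1.** What guarantee can be obtained for SAA by choosing the order?

**Problem 2.** How large can $\beta$ be, in general and on planar networks?

**Problem 3.** How does the answer depend on the spread of the capacities?

## IV. Theoretical Analysis of SAA

### A. Upper Bounds for Two Orders

Let $s_i$ be the least average arrival time of player $i$ when she is alone in the network. If her best route then has length $\ell_i$ and capacity $\kappa_i$, we have $s_i=\ell_i+f(d_i,\kappa_i)$. One call to the best-response algorithm of [1] computes $s_i$. Other players can only restrict her options, so
$$\mathrm{OPT}\ge\sum_i d_is_i. \tag{1}$$

Fix a run and number the players in the order in which they move. Let $L_i$, $c_i$ and $a_i$ be the route length, route capacity and average arrival time of player $i$. Let $T_i$ be the last arrival time among the first $i$ players, with $T_0=0$.

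If the solo route of player $i$ meets no earlier route, then $a_i=s_i$. Otherwise, she can follow it to the first node that lies on an earlier route, say that of player $j$, and then follow player $j$. This is an admissible route of length at most $\ell_i+L_j$ and capacity at least $\min(\kappa_i,c_j)$. Lemma 1(i) gives
$$a_i\le\max(T_{i-1}+1,\ \ell_i+L_j)+\max\big(f(d_i,\kappa_i),\,f(d_i,c_j)\big). \tag{2}$$

The following theorem answers Problem 1.

**Theorem 1.** *(a) Every run with $d_1\ge\dots\ge d_N$ has $C\le\frac{3^N-1}{2}\,\mathrm{OPT}$.*

*(b) If all populations are equal, every run with $s_1\le\dots\le s_N$ has $C\le\frac{3^N-1}{2N}\,\mathrm{OPT}$.*

*Proof.* In both parts the populations are nonincreasing. Define $X_0=0$ and
$$X_i=\max(3X_{i-1},\ 2X_{i-1}+s_i).$$
We show by induction that $a_i\le X_i$ and $T_i\le2X_i$. Write $X=X_{i-1}$.

If $a_i=s_i$, then $a_i\le X_i$. Otherwise (2) holds for some $j<i$. We have $f(d_i,\kappa_i)=s_i-\ell_i$ and $f(d_i,c_j)\le f(d_j,c_j)\le a_j-L_j$. Also $\ell_i,L_j\ge1$ and $L_j\le a_j\le X$. The four possible sums in (2) are therefore bounded as follows:
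$$\begin{aligned}
(T_{i-1}+1)+(s_i-\ell_i)&\le2X+s_i, &\qquad (T_{i-1}+1)+(a_j-L_j)&\le3X,\\
(\ell_i+L_j)+(s_i-\ell_i)&\le X+s_i, & (\ell_i+L_j)+(a_j-L_j)&\le X+s_i.
\end{aligned}$$
Hence $a_i\le X_i$. Since also $T_{i-1}\le2X\le X_i$, Lemma 1(iii) gives $T_i\le2X_i$.

(a) The recurrence gives $X_i\le\sum_{j\le i}3^{i-j}s_j$. Using $d_i\le d_j$ for $j\le i$, and then (1),
$$C=\sum_i d_ia_i\le\sum_j d_js_j\sum_{i\ge j}3^{i-j}\le\frac{3^N-1}{2}\,\mathrm{OPT}.$$

(b) Let $\mu_i=(s_1+\dots+s_i)/i$, which is nondecreasing in $i$. We claim that $X_i\le3^{i-1}\mu_i$. This holds for $i=1$. For $i\ge2$, induction gives $3X_{i-1}\le3^{i-1}\mu_i$. Since $s_i=i\mu_i-(i-1)\mu_{i-1}$ and $2\cdot3^{i-2}\ge i-1$, it also gives
$$2X_{i-1}+s_i\le(2\cdot3^{i-2}-i+1)\mu_{i-1}+i\mu_i\le(2\cdot3^{i-2}+1)\mu_i\le3^{i-1}\mu_i .$$
With common population $d$, we obtain $C\le d\mu_N(3^N-1)/2$. By (1), $\mathrm{OPT}\ge Nd\mu_N$. ∎

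### B. A Lower Bound for Every Order

In our constructions, all players have the same population $d$, and every capacity has the form $d/p$ for an integer $p$. We call $p$ the *duration* of the edge. The duration of a route is the largest duration of its edges. By Lemma 1(i), a route of length $L$ and duration $p$ gives average arrival time at least $L+(p-1)/2\ge p/2$. The average equals $L+(p-1)/2$ if no earlier player uses an edge of the route.

We first bound the cost of queueing behind another player.

**Lemma 2.** *Suppose every route has length at most an integer $\Lambda$. Let an earlier player's last edge have duration $p'\ge\Lambda$, and let her send $d/p'$ evacuees at each of the times $0,\dots,p'-1$. If a later player's route has duration $p$ and ends with that edge, her average arrival time is at least $p'+p/2-2\Lambda$.*

*Proof.* Note that $p\ge p'$. The earlier player fills the shared edge for all arrival times $\Lambda,\dots,p'$. At most a fraction $x=\Lambda/p$ of the later player's evacuees arrive before time $\Lambda$. Her last $(1-x)d$ evacuees therefore arrive after time $p'$, at rate at most $d/p$. Her overall average is at least
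$$(1-x)\Big(p'+\frac{(1-x)p}{2}\Big)\ge p'+\frac p2-x(p'+p)\ge p'+\frac p2-2\Lambda. \qquad ∎$$

**Construction.** Choose a number of levels $1\le K\le N$ and positive integers
$$q_1<q_2<\dots<q_K\quad\text{with}\quad q_k\le3q_{k-1}-1 \text{ for } k\ge2. \tag{3}$$
Put $B=3N+3$ and $\Lambda=(2K+1)B$. Choose an integer $S\ge8\Lambda$, and set $p_k=Sq_k$ and $d=S\cdot\mathrm{lcm}(q_1,\dots,q_K)$.

The nodes are $u_{i,k}$ for $i\in[N]$ and $k\in[K+1]$, the nodes $h_{j,k}$ for $0\le j\le N$ and $k\in[K]$, and one safe node $z$. The source of player $i$ is $u_{i,K+1}$. For all $i\in[N]$ and $k\in[K]$, we add the following edges.

| Type | Edges | Travel time of each edge | Duration |
|---|---|---|---|
| Column $i$ | $u_{i,k+1}\to u_{i,k}$ and $u_{i,1}\to z$ | $B$ | $p_1$ |
| Entry | $u_{i,k+1}\to h_{0,k}$ | $1$ | $p_k$ |
| Crossing | $h_{i-1,k}\to u_{i,k}$ and $u_{i,k}\to h_{i,k}$ | $1$ | $p_k$ |
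| Bypass | $h_{i-1,k}\to h_{i,k}$ | $3$ | $p_k$ |
| Exit | $h_{N,k}\to z$ | $1$ | $p_k$ |

The edges in the last four rows have *level* $k$ and form *road* $k$. Column edges have no level.

The network is acyclic. For a topological order, sort the nodes by decreasing second index, list those with equal index as $h_{0,k},u_{1,k},h_{1,k},\dots$, and put $z$ last. A route spends at most $3N+2<B$ timesteps on each road and uses at most $K+1$ column edges. Its length is therefore at most $\Lambda$.

If every player uses her own column, the routes meet only at $z$. Hence
$$\mathrm{OPT}\le Nd\,(\Lambda+p_1/2). \tag{4}$$

Suppose player $i$ is the $k$-th to move, where $k\le K$. Her *canonical route* descends column $i$ to $u_{i,k+1}$ and then follows road $k$ from entry to exit. It bypasses $u_{j,k}$ exactly when player $j$ has already moved. It thus avoids the earlier routes and crosses the column of every player who has yet to move.

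**Lemma 3.** *In every run and for every $k\le K$, the $k$-th mover takes her canonical route and sends $d/p_k$ evacuees at each of the times $0,\dots,p_k-1$. All movers after the $K$-th use the exit edge of road $K$.*

*Proof.* We use induction on $k$. Let player $i$ be the $k$-th mover. Call a node other than $z$ *occupied* if it lies on an earlier route. By induction, the occupied nodes are those with second index less than $k$, together with the nodes in the earlier movers' columns.

The canonical route contains no occupied node. It is therefore admissible, its best schedule is the stated one, and its average arrival time $A$ satisfies $A<p_k/2+\Lambda$. We show that every other admissible route $W$ is strictly worse.

**Case 1: $W$ uses an edge of level greater than $k$.** Its average is at least $p_{k+1}/2\ge p_k/2+S/2>A$.

**Case 2: $k\ge2$ and $W$ uses no edge of level $k$ or greater.** Then $W$ descends column $i$ to $u_{i,k}$ and continues to $u_{i,k-1}$ or $h_{0,k-1}$. Both nodes lie on the previous mover's route, so $W$ ends with her exit edge. By Lemma 2 and (3), its average is at least
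$$\tfrac32p_{k-1}-2\Lambda\ge p_k/2+S/2-2\Lambda>A.$$

**Case 3: neither case applies.** Then $W$ has duration exactly $p_k$. If it contains an occupied node, it ends with an earlier mover's exit edge. By Lemma 2, its average is then at least $p_1+p_k/2-2\Lambda>A$.

Otherwise, it suffices to show that $W$ is longer than the canonical route. As $W$ has no edge of level greater than $k$, it follows column $i$ to $u_{i,k+1}$. It has no edge of level less than $k$, since each such edge has an occupied endpoint. If it uses another column edge, that edge alone is longer than the rest of the canonical route. If it does not, it stays on road $k$ and must bypass every earlier mover's column. Since $W$ is not canonical, it takes some further bypass, and each further bypass adds $1$ to its length.

This completes the induction. For a player $i$ who moves after turn $K$, the only out-neighbors of her source are $u_{i,K}$ and $h_{0,K}$. Both lie on the route of the $K$-th mover, which she must therefore follow. ∎

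**Theorem 2.** *Let $N\ge2$ and $\varepsilon>0$. Among acyclic instances with $N$ players of equal population, one safe node and $O(N^2)$ nodes, there is:*

*(a) an instance with $\beta\ge\frac{3^N-1}{2N}-\varepsilon$;*

*(b) an instance with $\omega\ge\frac{3^N-1}{2}-\varepsilon$.*

*Proof.* Take $K=N$ and $S=8\Lambda$. By Lemma 3, every run has $C\ge d\sum_kp_k/2$. Together with (4), this gives
$$\beta\ge\frac{q_1+\dots+q_N}{N(q_1+1/4)}. \tag{5}$$
Choose $q_k=3q_{k-1}-1$. As $q_1\to\infty$, we have $q_k/q_1\to3^{k-1}$, which proves (a).

For (b), change the duration of columns $2,\dots,N$ to $1$, and consider runs in which player $1$ moves first. The proof of Lemma 3 uses only two facts about column durations: none exceeds $p_1$, and the first mover's equals $p_1$. It therefore still applies. Now $\mathrm{OPT}\le d(N\Lambda+p_1/2)$, so $\omega\ge\sum_kq_k/(q_1+N/4)$. This tends to $(3^N-1)/2$. ∎

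When populations are equal, Theorem 1(a) applies to every order. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *Over instances with $N\ge2$ players of equal population,*
$$\sup\beta=\frac{3^N-1}{2N}\qquad\text{and}\qquad\sup\omega=\frac{3^N-1}{2}.$$
*Over instances with $N\ge2$ players of arbitrary populations, $\sup\beta$ lies between these two values.*

For equal populations, choosing the order thus improves the worst-case guarantee by a factor of exactly $N$. We can also express the loss in terms of $n$ and $M$.

**Corollary 2.** *There is an infinite family of instances with $\beta=2^{\Omega(\sqrt n)}$ and $\beta=\Omega(M/\log^4M)$. Every instance has $\omega\le3M$.*

*Proof.* Take $q_k=2^{k-1}$ in (5), so that $\beta=\Omega(2^N/N)$. Here $n=2N^2+2N+1$ and $M=\Theta(N^32^N)$, which gives the first claim.

For the second, use the notation of Section IV-A. Since $L_j\le T_{i-1}$ and $f(d_i,\cdot)<d_i$, inequality (2) gives $L_i\le a_i\le T_{i-1}+\ell_i+d_i$. This also holds when $a_i=s_i$. By Lemma 1(ii),
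$$T_i\le T_{i-1}+\ell_i+2d_i\le T_{i-1}+3d_is_i.$$
Hence $C\le MT_N\le3M\cdot\mathrm{OPT}$ by (1). ∎

### C. Planar Networks

The bypasses above pass over the columns without meeting them. Road networks are close to planar, so one may ask whether such overpasses are needed. They are not, if several safe nodes are allowed.

**Theorem 3.** *For every $N\ge2$ and $\varepsilon>0$, there is a planar instance with $N$ players of equal population, several safe nodes and $O(N^5)$ nodes in which $\beta\ge\frac{3^N-1}{2N}-\varepsilon$.*

The proof is in Appendix B. We draw the columns on a cylinder and lead each bypass around the source at the top of its column. This creates many new intersections. Capacities and travel times are chosen so that no player gains by turning at one.

### D. Bounded Capacity Spread

We now turn to Problem 3. The order below is modeled on Smith's ratio rule for scheduling [11].

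**Theorem 4.** *Let $R\ge1$ be an integer. Consider instances whose largest capacity is at most $R$ times the smallest.*

*(a) For arbitrary populations, every run with $s_1/d_1\le\dots\le s_N/d_N$ has $C\le NR\cdot\mathrm{OPT}$.*

*(b) For $N>\lceil\log_2R\rceil$ and $\varepsilon>0$, some such instance with equal populations has $\beta\ge R(N-\lceil\log_2R\rceil)^2/N-\varepsilon$.*

*Proof.* (a) Let $c_{\min}$ be the smallest capacity, and put $w_i=f(d_i,c_{\min})+1$. Since $\kappa_i\le Rc_{\min}$ and $R$ is an integer, every $j\ge0$ satisfies
$$\lfloor j/c_{\min}\rfloor+1\le R(\lfloor j/\kappa_i\rfloor+1).$$
Averaging gives $w_i\le R(s_i-\ell_i+1)$, and so $w_i\le\ell_i-1+w_i\le Rs_i$. By (2) and $L_j\le T_{i-1}$,
$$a_i\le T_{i-1}+\ell_i+w_i-1\le T_{i-1}+Rs_i. \tag{6}$$
This also holds when $a_i=s_i$.

Next, averaging $\lfloor j/c\rfloor+\lfloor(d-1-j)/c\rfloor\ge\lceil d/c\rceil-2$ over $j$ gives $\lceil d/c\rceil\le2f(d,c)+2$. We apply this in Lemma 1(ii). If $L_i\le T_{i-1}+1$, the last arrival of player $i$ is at most $T_{i-1}+2w_i$. Otherwise it is at most $L_i+2f(d_i,c_i)+1\le a_i+w_i$. In both cases, $T_i\le T_{i-1}+2Rs_i$. Hence (6) gives
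$$a_i\le R\Big(s_i+2\sum_{j<i}s_j\Big).$$

For $j<i$, the order ensures $d_is_j\le d_js_i$. Thus $2d_is_j\le2\sqrt{d_is_i\cdot d_js_j}\le d_is_i+d_js_j$. Summing over all pairs gives $C\le NR\sum_id_is_i$, and (1) finishes the proof.

(b) Use the construction of Section IV-B with $K=\lceil\log_2R\rceil+1$ and $q_k=\min(2^{k-1},R)$. These values satisfy (3), and $q_K/q_1=R$. By Lemma 3, the last $g=N-K+1$ movers share an edge of capacity $d/(SR)$. Their $gd$ evacuees have average arrival time at least $gSR/2$. By (4),
$$\beta\ge\frac{g^2RS}{N(S+2\Lambda)}.$$
Letting $S\to\infty$ proves the claim. ∎

For $R=1$, we get $\sup\beta=N$, and the instances have $3N+2$ nodes. The linear loss that [1] exhibits for one equilibrium can therefore occur in all runs of SAA, even with uniform capacities.

## V. Conclusion

We have determined how far the choice of order can improve the Sequential Action Algorithm. For equal populations, the best order has worst-case ratio exactly $(3^N-1)/(2N)$, and this remains true on planar networks with several safe nodes. A guarantee that is subexponential in $N$ on all networks therefore requires changing how the players' actions are chosen.

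Our exponential examples use widely spread capacities, which Theorem 4 shows to be necessary. They are worst-case instances and do not conflict with the experiments of [1]. For unequal populations, our bounds on the best order differ by a factor of $N$, and we leave this gap open.

## Appendix

### A. Proof of Lemma 1

Since the routes are confluent, all evacuees who enter an edge have the same remaining travel time. The capacity of an edge therefore limits the number of its users who share an *arrival* time.

For the player's route, each arrival time $t\ge L$ thus offers between $0$ and $c$ free places, independently of how she uses the other times. It offers exactly $c$ places if $t>T$, or if the route shares no edge with an earlier route. Her best schedule fills the earliest $d$ places. This proves (i) and (ii).

For (iii), we may assume that $T'>2T$. Let $t_0\le\dots\le t_{d-1}=T'$ be her arrival times. It suffices to show that $t_j+t_{d-1-j}\ge T'$ for all $j\le(d-1)/2$, since this implies $2a\ge T'$.

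Put $q=\lceil j/c\rceil$. Then $t_j\ge L+\lfloor j/c\rfloor\ge q$. If $q\ge T'-T$, we have
$$t_j+t_{d-1-j}\ge2q\ge2(T'-T)>T'.$$

Otherwise $T'-q>T$, and we claim that $t_{d-1-j}\ge T'-q$. Suppose not. Then the times $T'-q,\dots,T'-1$ exceed both $L$ and $T$, so exactly $c$ of her evacuees arrive at each. At least one more arrives at time $T'$. These $qc+1>j$ evacuees all have index greater than $d-1-j$, but only $j$ such indices exist. This contradiction proves the claim, and so $t_j+t_{d-1-j}\ge q+(T'-q)=T'$. ∎

### B. Proof of Theorem 3

**The drawing.** We draw the network on the cylinder $(\mathbb R/N\mathbb Z)\times\mathbb R$, which embeds in the plane. *Column* $i$ runs down from the source $(i,1)$ to a safe node $(i,0)$.

There are $N^2$ roads. For $i,k\in[N]$, road $r=(k-1)N+i$ has *owner* $i$ and *level* $k$. Put $\delta=1/(2N^2+2)$ and $y_r=r\delta<1/2$. Road $r$ consists of the following directed pieces.

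- Its *lap* runs horizontally from $(i,y_r)$ to $(i+N-\frac12,y_r)$ with increasing first coordinate, crossing every other column.
- Its *tail* runs down from the end of the lap to a safe node at height $((k-1)N+\frac12)\delta$. This height is below all laps of level $k$ and above all laps of lower levels.
- For each $j\ne i$, a *bypass* passes over source $j$ along
$$(j-y_r,y_r)\to(j-y_r,1+y_r)\to(j+y_r,1+y_r)\to(j+y_r,y_r).$$

No two pieces overlap in a segment. We place a node at every endpoint, corner and intersection, which gives a planar network. Two roads meet in $O(N)$ points, so there are $O(N^5)$ nodes. Each safe node has one incoming edge, so two confluent routes that meet share their last edge.

**Travel times.** For $r=N^2,\dots,1$ in turn, make each edge of road $r$ longer than all higher-numbered roads together. Also make each bypass longer than the part of the lap that it replaces. Then make each column edge longer than all roads together.

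Let $\Lambda_0$ be the sum of these travel times, and put $\Delta=4\Lambda_0$ and $B=N\Delta$. For every road, add $B$ to the column edge that leaves its starting node. We call these edges *extended*. Every route now has length at most $\Lambda=\Lambda_0+N^2B$.

**Durations.** Take $q_1,\dots,q_N$ satisfying (3), and put $S=8\Lambda$. Columns have duration $Sq_1$. Road $r=(k-1)N+i$ has duration
$$p_r=Sq_k+(i-1)\Delta<Sq_k+B.$$
The population $d$ is a common multiple of all durations.

**Canonical routes.** Suppose player $i$ moves $k$-th, and let $r=(k-1)N+i$. Her canonical route descends column $i$ to the start of road $r$ and follows that road. It takes the bypass at column $j$ exactly when player $j$ has already moved. We prove by induction on $k$ that this is her unique best route.

First, it is disjoint from the earlier routes. Consider an earlier route on road $r'<r$. It lies at heights at most $y_{r'}$, apart from its column and its bypasses. Those parts lie within horizontal distance $y_{r'}$ of an earlier mover's column, at heights at most $1+y_{r'}$. The new route stays above height $y_{r'}$. It passes around each such column at distance $y_r>y_{r'}$, and over it at height $1+y_r$.

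On this route she therefore sends $d/p_r$ evacuees per timestep from time $0$. The route contains $N-k$ extended edges, so her average arrival time $A$ satisfies
$$A\le(N-k)B+\Lambda_0+\frac{p_r-1}{2}<\frac{Sq_k}{2}+\frac{3\Lambda}{2}. \tag{7}$$
Let $W$ be any other admissible route.

**Case 1: $W$ uses an edge of level greater than $k$.** Its average is at least $Sq_{k+1}/2\ge Sq_k/2+4\Lambda>A$.

**Case 2: $k\ge2$ and $W$ uses no edge of level $k$ or greater.** Let $P$ be the previous mover's route, on road $r'$ with owner $i'$. We show that $W$ meets $P$.

Take the part of $P$ from the start of its lap to the start of its tail. Close it with the horizontal *gap* from $(i'-\frac12,y_{r'})$ to $(i',y_{r'})$. This gives a simple closed curve $\Gamma$ around the cylinder.

Source $i$ lies above $\Gamma$, because $P$ takes no bypass at column $i$. The route $W$ ends at the foot of a column or at the safe node of a road of level less than $k$. All these nodes lie below $\Gamma$. The only edges that meet the interior of the gap belong to the rising sides of bypasses at column $i'$, and they cross $\Gamma$ from below to above. So $W$ cannot get below $\Gamma$ without meeting $P$.

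By Lemma 2 and (3), the average on $W$ is at least
$$\tfrac32Sq_{k-1}-2\Lambda\ge Sq_k/2+2\Lambda>A.$$

**Case 3: neither case applies.** Then $W$ has duration at least $Sq_k$. If it meets an earlier route, Lemma 2 gives an average of at least $Sq_1+Sq_k/2-2\Lambda>A$. Assume that it meets none.

A route can leave a column only along a lap. As $W$ uses no edge of level greater than $k$, it contains the first $N-k$ extended edges of column $i$. There are three possibilities.

1. *$W$ stays on column $i$ past the start of road $r$.* It then contains another extended edge. Its average is at least $(N-k+1)B+(p_r-B-1)/2$. This exceeds $A$ by (7), since $B/2>\Lambda_0$.

2. *$W$ uses a road numbered higher than $r$.* Its average is at least $(N-k)B+(p_r+\Delta-1)/2$. This exceeds $A$ by (7), since $\Delta/2>\Lambda_0$.

3. *Neither holds.* Then $W$ first leaves column $i$ at the start of road $r$, and it has duration $p_r$. If it later uses a column edge or an edge of a lower-numbered road, that edge alone is longer than all of road $r$. Otherwise it stays on road $r$, takes the bypass at every earlier mover's column, and takes at least one further bypass. Either way, it is strictly longer than the canonical route and has the same duration.

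This completes the induction. Every run therefore has $C\ge d\sum_kSq_k/2$. The columns are disjoint, so $\mathrm{OPT}\le Nd(\Lambda+Sq_1/2)$. Hence (5) holds for this instance. Taking $q_k=3q_{k-1}-1$ and $q_1\to\infty$ proves the theorem. ∎
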